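\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\rl}{\underline r}
\newcommand{\rh}{\bar r}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\supp}{supp}

\title{\textbf{Windows with Holes:\\ When Liability Signaling Has a Unique
D1 Equilibrium\\ on Every Compact Message Set}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A provider can signal its ability to rescue a failed AI output by
retaining liability, but the law determines which exposures are available.
\citet{bauer} constructs an equilibrium when skill is uniform and the available
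exposures form one interval, possibly together with zero. This paper treats
every nonempty compact message set, for types with a positive Lipschitz density
and smooth single-crossing payoffs that are linear in belief and exposure. The
D1 equilibria correspond to the roots of one continuous scalar equation, and a
root exists. An index defined from the density and the cost function decides
whether uniqueness holds for all message sets, unless the index is zero. If it
is positive, every compact message set has exactly one equilibrium. If it is
negative, some finite set has at least three. Uniqueness on every truncation of
the type distribution has an exact test: it holds for all compact message sets
if and only if it holds for all two-point sets. With liability cost $1-r$ and a
continuously differentiable log-concave density $g$ of the rescue probability
$r$, the test is passed exactly when $g(r)(1-r)^3$ is nonincreasing. The
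assumptions of the original model admit three equilibria. For four of its five
calibrated occupations, however, we prove that the index is positive.
\end{abstract}

\section{Introduction}

An English law firm promises to compensate its client for any AI error that its
lawyers fail to catch. A modest promise can be enforced on the small-claims
track. A large one justifies ordinary proceedings. A promise of intermediate
size may be too large for the first forum and too small for the second, and then
it binds the firm to nothing. The set of commitments through which the firm can
display its competence has a hole.

\citet{bauer} derives such message sets from contract law and studies the
resulting signaling game. The central result, Propositions~2 and~3 of that
paper, concerns the sets $[F,C]$ and $\{0\}\cup[F,C]$, with uniform skill and a
power rescue technology. It gives an equilibrium with up to three regions: a
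pool at zero, a separating window, and a pool at the ceiling.

Three questions remain. No equilibrium is supplied when the candidate schedule
meets a hole, which happens in 13 cells of that paper's robustness exercise.
None is supplied when the window closes and ceiling pooling is upset by a
deviation to zero. And the equilibrium that is constructed is not shown to be
the only one. The last question matters most, because a comparison of two legal
regimes presupposes that each has a determinate outcome.

\subsection{What this paper does}

We keep the linear payoff and allow any nonempty compact message set, any
positive Lipschitz density of types on a compact interval, and any smooth,
positive marginal cost with negative slope. Equilibrium always means D1
equilibrium.

\textbf{First, all equilibria.} The payoff of the highest type determines the
whole equilibrium, even if the message set has infinitely many holes. The game
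reduces to one equation in that payoff, which always has a solution
(Proposition~\ref{prop:all}).

\textbf{Second, a criterion for uniqueness.} We define a number $Q^*$ that does
not involve the message set. If $Q^*>0$, the equilibrium is unique for every
compact message set. If $Q^*<0$, uniqueness fails for some finite set
(Proposition~\ref{prop:index}). The criterion is silent at $Q^*=0$.

\textbf{Third, an exact test.} Suppose uniqueness is to hold also when the
population is restricted to any subinterval of types. Then it is necessary and
sufficient to check message sets with two elements
(Proposition~\ref{prop:two}). For the liability cost and a continuously
differentiable log-concave density, the check is one inequality at the lowest
type (Proposition~\ref{prop:cube}).

\subsection{Two consequences for the liability model}

\textbf{Its assumptions do not imply uniqueness.} With uniform skill, a
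square-root technology and a message set $\{0\}\cup[F,C]$, there are parameters
at which all providers may retain nothing, all may retain the maximum, or the
market may split between the two (Remark~\ref{rem:three}).

\textbf{Its four market calibrations do.} At the parameters of \citet{bauer} for
software development, legal research, radiology and audit, every compact message
set has exactly one equilibrium (Proposition~\ref{prop:calib}). The proof is
analytic and covers any number of holes.

\section{Related literature}

\paragraph{Liability as a signal.} The payoff, the legal derivation of the
message set and the three-region equilibrium are due to \citet{bauer}, whose
separating schedule is of the kind studied by \citet{spence} and \citet{riley}.
The sequel \citet{bauerins} adds an insurer and works with a binary menu; it
makes no claim of uniqueness.

\paragraph{Refined equilibria.} The D1 criterion comes from \citet{bankssobel}
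and \citet{chokreps}. \citet{chosobel} prove that it selects a unique outcome in
a class of monotonic games with finitely many types and signals drawn from
intervals, and \citet{ramey} extends existence and uniqueness to an interval of
types. Neither treats signal sets with holes. \citet{manelli} obtains refined
equilibria in a class of infinite signaling games as limits of equilibria of
finite games. Our existence argument also passes to a limit, and we do not
regard existence alone as the contribution.

\paragraph{Two messages.} With a binary action, equilibrium depends on the
difference between the mean types above and below a cutoff.
\citet{benaboutirole}, using a lemma of \citet{jewitt}, relate its slope to the
shape of the density and show how a falling difference produces multiple
equilibria. That is the mechanism of Remark~\ref{rem:three}, and the equivalence
of (ii) and (iii) in Proposition~\ref{prop:two} is a version of their argument.
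The new step is from two messages to all compact sets.

\paragraph{Partitions.} Solving for cutoffs recursively from one end goes back
to \citet{crawfordsobel}. For their cheap-talk game, \citet{szalay} derives
uniqueness for a given number of actions from log-concavity. Here the number of
messages in use is itself determined, and pools can alternate with separating
intervals. \citet{rayo} and \citet{whitmeyer} let a designer choose a monotone
partition and then find prices or costly actions that implement it. We use the
finite case of that construction to produce multiplicity. Our main question runs
the other way, from a given message set to the partitions it supports.

\section{Model}

\subsection{Primitives}

A provider has type $r\in I=[\rl,\rh]$, where $\rl<\rh$, and chooses an exposure
$y\in Y$. If clients hold the posterior mean $\mu$, its payoff is
\begin{equation}\label{eq:payoff}
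\mu-u(r)\,y .
\end{equation}
Three assumptions are maintained throughout.
\begin{itemize}
\item[(A1)] \textbf{Messages.} $Y\subset[0,\infty)$ is nonempty and compact. A
\emph{gap} is a bounded component of $\R\setminus Y$.
\item[(A2)] \textbf{Types.} The density $g$ is positive and Lipschitz on $I$.
\item[(A3)] \textbf{Costs.} $u$ is $C^2$ on $I$, with $u>0$ and $u'<0$.
\end{itemize}

In \citet{bauer}, skill $s$ is uniform on $[s_F,\alpha]$ and gives the rescue
probability $\rho(s)=\rho_{\max}(s/\alpha)^p$, with $p,\rho_{\max}\in(0,1)$. A
retained exposure $x$ yields $\chi\mu-\theta\pi(1-\rho(s))x$, where $\chi$ is the
client's stake, $\theta$ is verifiability and $\pi$ is the AI failure rate. Put
$r=\rho(s)$ and $y=\theta\pi x/\chi$. For $s_F>0$ this is the special case
\begin{equation}\label{eq:power}
u(r)=1-r,\qquad g(r)\propto r^k,\quad k=\frac{1-p}{p},\qquad
I=[\rho(s_F),\rho_{\max}].
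\end{equation}

It is convenient to extend $g$ to $\R$ by constants, and $u$ to a positive,
nonincreasing $C^2$ function that is constant near $\pm\infty$. Let $m(a,b)$ be
the $g$-weighted mean of the types between $a$ and $b$, with $m(a,a)=a$. This
function is symmetric and $C^1$. Writing $g_t=g(a+t(b-a))$, its partial
derivatives are
\begin{equation}\label{eq:partials}
m_1=\frac{g(a)\int_0^1t\,g_t\,dt}{\bigl(\int_0^1g_t\,dt\bigr)^2},\qquad
m_2=\frac{g(b)\int_0^1(1-t)\,g_t\,dt}{\bigl(\int_0^1g_t\,dt\bigr)^2}.
\end{equation}
Both are Lipschitz, lie between two positive constants, and equal $1/2$ when
$a=b$.

\subsection{Equilibrium}

An \emph{equilibrium} consists of a strategy $y:I\to Y$ and beliefs
$\mu:Y\to I$ with three properties.
\begin{itemize}
\item[(E1)] Every type $r$ maximizes $\mu(y)-u(r)y$ over $Y$. Its payoff is
denoted by $V(r)$.
\item[(E2)] If $y$ is sent, $\mu(y)$ is the mean of the types that send it.
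\item[(E3)] If $y$ is not sent, the belief is supported on the types that
minimize $V(r)+u(r)y$.
\end{itemize}
By single crossing, every selection of best responses is nondecreasing. The set
in (E2) is therefore an interval or a point, and only countably many types have
more than one best response. Mixing adds nothing, and we identify equilibria
whose strategies differ at only countably many types.

Condition (E3) is D1, since $V(r)+u(r)y$ is the belief at which type $r$ breaks
even by deviating to $y$. If the minimum is at least $\rh$, the usual statement
of D1 leaves the belief free. No belief then makes the deviation profitable, so
the outcomes are the same.

\section{The window on a compact message set}

\subsection{Equilibria as paths}

We describe a strategy by the boundary $h(y)$ between the types that send at
most $y$ and those that send more. A jump of $h$ is a pool.

\begin{definition}[Path]
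Let $v\in\R$. A \emph{path} for $(Y,v)$ is a bounded, nondecreasing,
right-continuous function $h:\R\to\R$, with $\supp dh\subseteq Y$ and $h=\rh$ on
$[\max Y,\infty)$, such that
\begin{equation}\label{eq:beta}
\beta(y)=v+u(\rh)y-\int_y^\infty\bigl[u(h(t))-u(\rh)\bigr]dt
\end{equation}
satisfies
\begin{equation}\label{eq:path}
m\bigl(h(y-),h(y)\bigr)\le\beta(y)\quad\text{for }y\in Y,
\qquad\text{with equality on }\supp dh .
\end{equation}
\end{definition}

A path starts at the top type and may end above or below the bottom type.

\begin{lemma}[Representation]\label{lem:rep}
The equilibria with $V(\rh)=v$ correspond one to one to the paths for $(Y,v)$
with $h(-\infty)=\rl$. Beliefs are $\mu(y)=m(h(y-),h(y))$ on all of $Y$.
\end{lemma}

\begin{proof}
Step 1 (from equilibrium to path). Put
$h(y)=\rl+\mathrm{Leb}\{r:y(r)\le y\}$. The payoff $V$ is Lipschitz, and
$V'(r)=-u'(r)y(r)$ almost everywhere by the envelope theorem. Hence
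$r\mapsto V(r)+u(r)y$ has derivative $|u'(r)|(y(r)-y)$, and its set of
minimizers is $[h(y-),h(y)]$. Conditions (E2) and (E3) thus amount to the stated
formula for $\mu$.

The minimum value is concave in $y$, has supergradient $u(h(y))$, and equals
$v+u(\rh)y$ for $y\ge\max Y$. It is therefore $\beta(y)$. By (E1),
$\mu\le\beta$ on $Y$, with equality at sent messages. These include all jump
points of $h$ and are dense in $\supp dh$, and $\mu$ is continuous wherever $h$
is. This proves \eqref{eq:path}.

Step 2 (from path to equilibrium). Let type $r$ send the least $y\in\supp dh$
with $h(y)\ge r$, and define $\mu$ by the formula. Then $h(y-)\le r\le h(y)$, so
this message maximizes the concave function $\beta(y)-u(r)y$ over $\R$. By
\eqref{eq:path}, (E1) holds and $V(\rh)=v$. The strategy generates $h$, so the
first paragraph of Step~1 gives (E2) and (E3).
\end{proof}

\begin{lemma}[The top payoff determines the path]\label{lem:path}
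Every pair $(Y,v)$ has exactly one path. If $Y_n\to Y$ in Hausdorff distance and
$v_n\to v$, the paths for $(Y_n,v_n)$ converge to it at each of its continuity
points.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:path}.
\end{proof}

Write $h(y;v)$ for this path and $\Psi_Y(v)=h(-\infty;v)$ for the type at which
it ends. The path is constant below $\min Y$, so $\Psi$ is jointly continuous in
$(Y,v)$.

\subsection{One equation}

\begin{proposition}[All equilibria]\label{prop:all}
Assume (A1)--(A3).
\begin{itemize}
\item[(a)] Equilibria correspond one to one to the solutions of
$\Psi_Y(v)=\rl$, and a solution exists.
\item[(b)] A pool can occur only at $\max Y$ or at the lower edge of a gap.
\item[(c)] If $Y$ is a finite union of disjoint intervals $[E,H]$, with points
allowed, $\Psi_Y(v)$ is the final value of $h$ in the following descent. Start
with $h=\rh$ and $\beta=v+u(\rh)\max Y$, and treat the components from the top.
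\begin{enumerate}
\item At $H$, if $\beta<h$, solve $m(a,h)=\beta$. The types in $[a,h]$ pool at
$H$. Replace $h$ by $a$.
\item Lower $y$ from $H$ to $E$, with $d\beta/dy=u(h)$. While $\beta>h$, messages
are unused and $h$ stays fixed. Once $\beta=h$, types separate, with $h=\beta$.
\item Cross the gap below $E$, if there is one, with $h$ fixed and
$d\beta/dy=u(h)$.
\end{enumerate}
\item[(d)] If $Y$ has a unique equilibrium and $Y_n\to Y$, any equilibria for
$Y_n$ converge to it: messages for almost every type, and payoffs uniformly.
\end{itemize}
\end{proposition}

\begin{proof}
(a) The correspondence follows from Lemmas~\ref{lem:rep} and~\ref{lem:path}. For
$v\ge\rh$ the path is $h\equiv\rh$, so $\Psi_Y(v)>\rl$. If
$v+u(\rh)\max Y<m(\rl,\rh)$, then \eqref{eq:path} at $\max Y$ forces
$\Psi_Y(v)<\rl$. The intermediate value theorem gives a solution.

(b) Suppose $h$ jumps at $y$ and $y_n\downarrow y$ with $y_n\in Y$, $y_n>y$.
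Then $\beta(y_n)\ge h(y)>\beta(y)$ by \eqref{eq:path}, which contradicts the
continuity of $\beta$.

(c) The function so constructed satisfies \eqref{eq:path}, so it is the unique
path.

(d) The top payoffs $v_n$ are bounded, and every limit point solves
$\Psi_Y(v)=\rl$. Hence $v_n$ converges to the unique solution. By
Lemma~\ref{lem:path} the paths converge, and so do their generalized inverses
$y_n(r)$, almost everywhere. Finally,
$V_n(r)=v_n-\int_r^{\rh}|u'(t)|\,y_n(t)\,dt$.
\end{proof}

\begin{remark}[What a hole does]\label{rem:hole}
In case (c) there is at most one separating interval and one pool per component.
Suppose types separate in both components adjacent to a gap of width $d$. Then a
pool $[a,b]$ forms at its lower edge, with $b-m(a,b)=u(b)d$. Just below that
edge, a stretch of available messages of length $(m(a,b)-a)/u(a)$ goes unused.
The ratio of this length to $d$ tends to one as $d\to0$. A narrow hole thus
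removes about twice its own width from the separating schedule.
\end{remark}

\section{Uniqueness and the type distribution}

\subsection{An index}

Put $\eta=-u'/u$. For $a\le b$, with $m,m_1,m_2$ evaluated at $(a,b)$, define
\begin{equation}\label{eq:LR}
L(a,b)=1-2m_2+2\eta(b)(b-m),\qquad R(a,b)=2m_1-1+2\eta(a)(m-a).
\end{equation}
Let $T(a,b)$ be the linear map $(P,Q)\mapsto(P',Q')$ given by
\begin{equation}\label{eq:T}
Q'=\frac{P+LQ}{2m_1},\qquad P'=2m_2Q+RQ'.
\end{equation}
Its determinant is $-m_2/m_1$, its entries are Lipschitz on bounded sets, and
$T(a,a)$ exchanges the two coordinates. In the maximum norm there is thus a
constant $C_0$ with
\begin{equation}\label{eq:norm}
\|T(a,b)^{\pm1}\|\le e^{C_0(b-a)}\qquad(\rl-1\le a\le b\le\rh).
\end{equation}

\begin{definition}[Index]
A \emph{chain} is a finite sequence $\rh=c_0\ge c_1\ge\dots\ge c_n$. Along it,
put $(P_0,Q_0)=(2,0)$ and $(P_j,Q_j)=T(c_j,c_{j-1})(P_{j-1},Q_{j-1})$. The
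\emph{index} $Q^*$ is the infimum of $Q_n$ over all chains with $c_n=\rl$.
\end{definition}

The index is finite by \eqref{eq:norm} and depends only on $g$ and $u$ on $I$.
The next lemma interprets $Q_j$ as the response of the $j$th cutoff to the top
type's payoff.

\begin{lemma}[Slope of the descent]\label{lem:slope}
Let $Y$ be finite and fix $y$. The function $v\mapsto h(y;v)$ is Lipschitz.
Wherever it is differentiable, its derivative equals $Q_n$ for some chain that
ends at $h(y;v)$.
\end{lemma}

\begin{proof}
The descent is a finite composition of Lipschitz maps. Fix messages
$y_1>\dots>y_n$ in $Y$ above $y$, and define $C^1$ functions of $v$ by $c_0=\rh$
and
\begin{equation}\label{eq:rec}
\beta_1=v+u(\rh)y_1,\qquad m(c_j,c_{j-1})=\beta_j,\qquad
\beta_{j+1}=\beta_j-u(c_j)(y_j-y_{j+1}).
\end{equation}
When these are exactly the pooling messages above $y$, the $c_j$ form a chain
and $h(y;v)=c_n(v)$. With dots for derivatives in $v$,
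\[
m_1\dot c_j+m_2\dot c_{j-1}=\dot\beta_j,\qquad
\dot\beta_{j+1}=\dot\beta_j+\eta(c_j)(\beta_j-\beta_{j+1})\dot c_j .
\]
For $j\ge1$ set $Q_j=\dot c_j$ and
$P_j=2\dot\beta_j+[2\eta(c_j)(\beta_j-c_j)-1]\dot c_j$. The second equation
becomes
\[
2\dot\beta_{j+1}=P_j+[1+2\eta(c_j)(c_j-\beta_{j+1})]Q_j ,
\]
which also holds for $j=0$ with $(P_0,Q_0)=(2,0)$. Eliminating the
$\dot\beta_j$ by means of the first equation gives \eqref{eq:T}.

At a point $v$ of differentiability, choose $v_i\to v$, $v_i\ne v$, along which
the set of pooling messages is constant. For that set, $h(y;\cdot)$ and $c_n$
have the same value and derivative at $v$, and the $c_j(v)$ form a chain by
continuity.
\end{proof}

\begin{proposition}[Uniqueness on every message set]\label{prop:index}
Assume (A2) and (A3). If $Q^*>0$, every nonempty compact message set has exactly
one equilibrium. If $Q^*<0$, some finite message set has at least three.
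\end{proposition}

\begin{proof}
Step 1 (chains that end near $\rl$). Let $Q^*>0$ and
$0<\delta<\min\{1,\rh-\rl\}$. Take a chain with $|c_n-\rl|\le\delta$. If
$c_n>\rl$, move $c_n$ to $\rl$. Otherwise replace every $c_j$ by
$\max\{c_j,\rl\}$. At most one factor $T$ with an upper endpoint above $\rl$
changes, and it changes by $O(\delta)$. The other factors that change belong to
intervals of total length at most $\delta$, and each becomes the coordinate
exchange. The changes therefore sum to $O(\delta)$ in norm. By telescoping and
\eqref{eq:norm}, $Q_n$ changes by $O(\delta)$, uniformly over chains. Fix
$\delta$ so small that all these chains have $Q_n\ge Q^*/2$.

Step 2 (finite sets). For finite $Y$, Lemma~\ref{lem:slope} gives
$\Psi_Y'\ge Q^*/2$ almost everywhere on $\{v:|\Psi_Y(v)-\rl|<\delta\}$. Hence the
projection of $\Psi_Y$ onto $[\rl-\delta,\rl+\delta]$ is nondecreasing. If
$v<\tilde v$ and both values of $\Psi_Y$ lie in $(\rl-\delta,\rl+\delta)$, so do
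its values on $[v,\tilde v]$, and
\begin{equation}\label{eq:slope}
\Psi_Y(\tilde v)-\Psi_Y(v)\ge\tfrac12Q^*(\tilde v-v).
\end{equation}

Step 3 (compact sets). Suppose $\Psi_Y(v)=\Psi_Y(\tilde v)=\rl$ with
$v<\tilde v$. Take finite sets $Y_n\to Y$. Inequality \eqref{eq:slope} applies to
$Y_n$ for large $n$, but its left side tends to zero. This contradiction proves
uniqueness.

Step 4 (multiplicity). Let $Q^*<0$. By continuity, some strictly decreasing chain
ending at $\rl$ has $Q_n<0$. Define $Y=\{y_1,\dots,y_n\}$ by $y_n=0$ and
\[
u(c_j)(y_j-y_{j+1})=m(c_j,c_{j-1})-m(c_{j+1},c_j)\qquad(1\le j<n).
\]
The chain solves \eqref{eq:rec} at $v_0=m(c_1,c_0)-u(\rh)y_1$, and all $n$
messages carry pools for $v$ near $v_0$. Thus $\Psi_Y(v_0)=\rl$ and
$\Psi_Y'(v_0)=Q_n<0$. Since $\Psi_Y<\rl$ for very low $v$ and $\Psi_Y>\rl$ for
very high $v$, there is a further solution on each side of $v_0$.
\end{proof}

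\subsection{The two-message test}

A licensing standard or a lower capability frontier can remove types at either
end of the population. A \emph{truncation} is the game in which types are
conditioned on a nondegenerate interval $[a,b]\subseteq I$. For uniqueness across
truncations there is a criterion with no undecided case. Put
\[
f_{ab}(c)=\frac{m(c,b)-m(a,c)}{u(c)}\qquad(a\le c\le b).
\]
Differentiation gives
\begin{equation}\label{eq:fprime}
2u(c)f_{ab}'(c)=L(a,c)+R(c,b).
\end{equation}

\begin{proposition}[Two messages suffice]\label{prop:two}
Under (A2) and (A3) the following are equivalent.
\begin{itemize}
\item[(i)] Every truncation has a unique equilibrium for every nonempty compact
message set.
\item[(ii)] Every truncation has a unique equilibrium for every set $\{0,d\}$
with $d>0$.
\item[(iii)] For all $a<b$ in $I$, the function $f_{ab}$ is strictly increasing.
\end{itemize}
\end{proposition}

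\begin{proof}
Step 1 (two messages). Clearly (i) implies (ii). An interior type $c$ is an
equilibrium cutoff for $\{0,d\}$ exactly when $f_{ab}(c)=d$. Under (ii), the
positive continuous function $f_{ab}$ is therefore injective on $(a,b)$, hence
strictly monotone. Suppose it is decreasing, and take $d=f_{ab}(c)$ for an
interior $c$. Then $d<f_{ab}(a)$, so $m(a,b)-u(a)d>a$. Pooling at $d$, with the
D1 belief $a$ at zero, is a second equilibrium. Thus (ii) implies (iii).

Step 2 (equilibria are ordered). Assume (iii). Truncations inherit this
condition, so it suffices to prove uniqueness on $I$. Evaluating
\eqref{eq:fprime} at $c=b$ and $c=a$ shows that $L,R\ge0$ on subintervals of $I$.
Every chain in $I$ then has $Q_n\ge0$. By Lemma~\ref{lem:slope},
$\max\{h(y;v),\rl\}$ is nondecreasing in $v$ when $Y$ is finite. By
Lemma~\ref{lem:path} and right-continuity, the same is true for compact $Y$. Two
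equilibria with top payoffs $v<\tilde v$ therefore satisfy $h\le\tilde h$, and
\eqref{eq:beta} gives $\beta<\tilde\beta$ everywhere.

Step 3 (the order fails at the bottom). Let $y_0=\min\supp d\tilde h$,
$c=h(y_0)$ and $\tilde c=\tilde h(y_0)$. Both paths equal $\rl$ below $y_0$, so
\[
m(\rl,c)\le\beta(y_0)<\tilde\beta(y_0)=m(\rl,\tilde c).
\]
Hence $c<\tilde c$, and $\tilde h$ jumps at $y_0$. By
Proposition~\ref{prop:all}(b), $y_0$ is isolated from the right in $Y$. Since
$c<\rh$, there is a least point $y_1>y_0$ of $\supp dh$. Put $d=y_1-y_0$ and
$e=\tilde h(y_1)$, so that $e\ge\max\{h(y_1),\tilde c\}$. On $[y_0,y_1)$ we have
$h=c$ and $\tilde h\ge\tilde c$. Conditions \eqref{eq:beta} and \eqref{eq:path}
now give
\begin{align*}
m(c,e)&\ge\beta(y_1)=\beta(y_0)+u(c)d\ge m(\rl,c)+u(c)d,\\
m(\tilde c,e)&\le\tilde\beta(y_1)\le\tilde\beta(y_0)+u(\tilde c)d
=m(\rl,\tilde c)+u(\tilde c)d .
\end{align*}
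So $f_{\rl e}(c)\ge d\ge f_{\rl e}(\tilde c)$, contrary to (iii).
\end{proof}

\subsection{Log-concave capability}

\begin{proposition}[A closed-form threshold]\label{prop:cube}
Let $u(r)=1-r$ with $\rh<1$, and let $g$ be positive, $C^1$ and log-concave on
$I$. The conditions of Proposition~\ref{prop:two} hold if and only if
\begin{equation}\label{eq:cube}
(1-\rl)\,g'(\rl)\le3\,g(\rl),
\end{equation}
or equivalently, if and only if $g(r)(1-r)^3$ is nonincreasing. In the model
\eqref{eq:power}, this reads
\[
\rho(s_F)\ge\frac{1-p}{1+2p}.
\]
\end{proposition}

\begin{proof}
The function $\lambda=g'/g$ is nonincreasing and $3/u$ is increasing. So
\eqref{eq:cube} is equivalent to $\lambda\le3/u$ on $I$, which says that $gu^3$
is nonincreasing. For $g\propto r^k$ it says $\rl\ge k/(k+3)=(1-p)/(1+2p)$.

Step 1 (necessity). By \eqref{eq:partials},
$m_1(a,a+\ell)=\frac12-\lambda(a)\ell/6+o(\ell)$. Hence
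$R(a,a+\ell)=\ell\,[1/u(a)-\lambda(a)/3]+o(\ell)$. Condition (iii) requires
$R\ge0$, which at $a=\rl$ gives \eqref{eq:cube}.

Step 2 ($R>0$). Assume \eqref{eq:cube}, fix $a<b$, and normalize $g$ to unit mass
on $[a,b]$. Let $\gamma(q)$ be the density at the $q$-quantile. Its derivative
is the value of $\lambda$ at that quantile, so $\gamma'\le\lambda(a)\le3/u(a)$.
We have $m-a=\int_0^1(1-q)\,dq/\gamma(q)$ and $m_1=\gamma(0)(m-a)$. Therefore
\[
1+R\ge\Bigl(\gamma(0)+\frac1{u(a)}\Bigr)
\int_0^1\frac{2(1-q)\,dq}{\gamma(0)+3q/u(a)}>1 .
\]
The last step is Jensen's inequality for the density $2(1-q)$, whose mean is
$1/3$.

Step 3 ($L\ge R$). From \eqref{eq:LR},
\[
\frac{L-R}{2}=(1-m_1-m_2)
+\Bigl[u(m)\Bigl(\frac1{u(a)}+\frac1{u(b)}\Bigr)-2\Bigr].
\]
Integration by parts gives
\begin{equation}\label{eq:sum}
m_1+m_2=\bigl[(r-m)g(r)\bigr]_a^b=1+\operatorname{Cov}(r,\lambda(r))\le1 .
\end{equation}
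Under the density proportional to $u^{-3}$ on $[a,b]$, the mean of $u$ is the
harmonic mean of $u(a)$ and $u(b)$. Reweighting by the nonincreasing function
$gu^3$ weakly raises the mean of the decreasing function $u$, and the new mean
is $u(m)$. The second term is thus nonnegative as well. So $L\ge R>0$ on
nondegenerate intervals, and \eqref{eq:fprime} gives (iii).
\end{proof}

\begin{remark}[Three equilibria with one positive component]\label{rem:three}
In \eqref{eq:power} take $p=1/2$, $\rho_{\max}=0.3$ and $s_F=\alpha/9$. Then
$I=[0.1,0.3]$ and $m(a,b)=\frac{a+b}2+\frac{(b-a)^2}{6(a+b)}$. For
$f=f_{\rl\rh}$,
\[
f(0.1)=\tfrac7{54}>\tfrac18>f(0.2)=\tfrac{11}{90},\qquad
f(0.3)=\tfrac5{42}<0.12 .
\]
Let $Y=\{0\}\cup[0.12,0.125]$. Pooling at zero is an equilibrium because
$f(0.3)<0.12$. Pooling at the ceiling is one because $f(0.1)>1/8$. A third has
pools at zero and at the ceiling, divided at a point $c\in(0.1,0.2)$ with
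$f(c)=1/8$. Its unused messages carry the belief $c$ and satisfy \eqref{eq:path},
since $c-m(0.1,c)\le0.05<0.12\,u(c)$.
\end{remark}

\section{The calibrated occupations}

Table~\ref{tab:occ} converts the four market occupations of \citet{bauer} to the
form \eqref{eq:power}. Each falls short of the threshold in
Proposition~\ref{prop:cube}, so each has a truncation and a two-point message
set with several equilibria. The full populations nevertheless have a positive
index. The many types at which $gu^3$ falls outweigh the few at which it rises.

\begin{table}[ht]\centering\small
\caption{Type distributions implied by the parameters of \citet{bauer}, with
$s_F=0.03$}
\label{tab:occ}
\begin{tabular}{lcccccc}
\toprule
Occupation & $\alpha$ & $p$ & $k$ & $\rl$ & $\rh$ & $(1-p)/(1+2p)$\\
\midrule
Software development & 0.88 & 0.50 & 1 & 0.157 & 0.85 & 0.250\\
Legal research & 0.82 & 0.50 & 1 & 0.172 & 0.90 & 0.250\\
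Radiology & 0.90 & 0.45 & 11/9 & 0.190 & 0.88 & 0.289\\
Audit & 0.85 & 0.50 & 1 & 0.169 & 0.90 & 0.250\\
\bottomrule
\end{tabular}
\end{table}

\begin{proposition}[Uniqueness at the calibrated values]\label{prop:calib}
In the model \eqref{eq:power}, suppose that
\[
1\le k\le\tfrac54,\qquad 0.15k<\rl<0.15k+0.69\le\rh<1 .
\]
Then $Q^*>0$. In particular, each occupation in Table~\ref{tab:occ} has exactly
one equilibrium on every nonempty compact message set.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:calib}.
\end{proof}

For these occupations, any D1 equilibrium constructed in \citet{bauer} is
therefore the only one. Cells with holes also have exactly one, which
Proposition~\ref{prop:all}(c) computes.

As an illustration, take that paper's British legal-research cell with the fixed
enforcement cost raised by half. The available exposures are approximately
$\{0\}\cup[0.675,2]\cup[2.336,4]$, and $y=x/4$. The equilibrium has five regions:
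a pool at zero, a separating interval, a pool at the small-claims limit, a
second separating interval, and a pool at the ceiling. The cutoffs in $r$ are
about $0.40$, $0.54$, $0.61$ and $0.62$. About $18\%$ of providers separate,
against about $28\%$ if the hole between $2$ and $2.336$ is filled. No proof
relies on these rounded figures.

\section{Limitations and conclusion}

\emph{The index has an undecided value.} For a single fixed distribution,
Proposition~\ref{prop:index} says nothing when $Q^*=0$, and we have no closed
form for $Q^*$. The exact criteria of Propositions~\ref{prop:two}
and~\ref{prop:cube} concern all truncations together. \emph{One occupation is
only partly covered.} Proposition~\ref{prop:all} applies to social work, the
fifth occupation in \citet{bauer}, but its parameters lie outside
Proposition~\ref{prop:calib}. \emph{The payoff is taken as given.} A fixed cost
of posting, or a client who pays for the expected indemnity as in
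\citet{bauerins}, would change \eqref{eq:payoff}.

Within these limits, the shape of the legal message set is no obstacle to
solving the game. When the index is positive, every compact set of permitted
exposures has one equilibrium, and that equilibrium varies continuously with the
set.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:path}}\label{app:path}

The uniqueness argument adapts the squared-distance estimate that \citet{tanaka}
uses for reflected differential equations.

Step 1 (a pool is a reflection). Define $w=W(h,\beta)$ by $m(h,h+w)=\beta$. By
the bounds on \eqref{eq:partials}, $W$ is $C^1$ on $\R^2$, with
\[
W_\beta=\frac1{m_2(h,h+w)},\qquad W_h=-\frac{m_1+m_2}{m_2}<0,
\]
and $h$ is a Lipschitz function of $(w,\beta)$. Consider
$w(y)=W(h(y),\beta(y))$ along a path. At a jump of $h$, equality in
\eqref{eq:path} and the symmetry of $m$ give $w(y-)=h(y)-h(y-)=-w(y)$. At any
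other $y\in Y$ we have $w(y-)=w(y)\ge0$, and $w(y)=0$ if $y\in\supp dh$. In all
cases
\begin{equation}\label{eq:reflect}
w(y-)=|w(y)|\qquad(y\in Y).
\end{equation}
Let $dh^c$ be the nonatomic part of $dh$. By the chain rule for functions of
bounded variation, the nonatomic part of $dw$ is $W_\beta u(h)\,dy+W_h\,dh^c$.

Step 2 (uniqueness). Take two paths for $(Y,v)$ and put
$Z=(w-\tilde w)^2+(\beta-\tilde\beta)^2$. Jumps occur only on $Y$, and
$Z(y)\ge Z(y-)$ there by \eqref{eq:reflect}. At $dh^c$-almost every point
neither path jumps and $w=0\le\tilde w$. The term $2(w-\tilde w)W_h\,dh^c$ of
$dZ$ is therefore nonnegative, and by symmetry so is the term in $d\tilde h^c$.
The coefficients $W_\beta u(h)$ and $u(h)$ of $dy$ in $dw$ and $d\beta$ are
Lipschitz in $(w,\beta)$. Hence $dZ\ge-C_1Z\,dy$ for a constant $C_1$, and
$e^{C_1y}Z$ is nondecreasing. Since $Z=0$ on $[\max Y,\infty)$, it vanishes
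everywhere, and $h=\tilde h$.

Step 3 (compactness). Let $h_n$ be paths for $(Y_n,v_n)\to(Y,v)$. The $\beta_n$
are uniformly Lipschitz and locally uniformly bounded. Unless $h_n\equiv\rh$,
equality in \eqref{eq:path} at $y=\min\supp dh_n$ gives
$m(h_n(-\infty),\rh)\ge\beta_n(y)$. So the $h_n$ are uniformly bounded. By
Helly's theorem, a subsequence converges to a nondecreasing right-continuous $h$
at its continuity points. Then $dh_n\to dh$ weakly, $\supp dh\subseteq Y$, and
$h=\rh$ on $[\max Y,\infty)$. Also $\beta_n\to\beta$ locally uniformly, with
$\beta$ given by \eqref{eq:beta}.

Step 4 (the limit is a path). Let $y\in Y$ be a continuity point of $h$. Choose
$y_n\in Y_n$ with $y_n\to y$, taking $y_n\in\supp dh_n$ if $y\in\supp dh$. Both
$h_n(y_n-)$ and $h_n(y_n)$ tend to $h(y)$, so \eqref{eq:path} passes to the
limit.

Now let $h$ jump at $y$, and fix $h(y-)<r<r'<h(y)$. For large $n$, let
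$y_n\le y_n'$ be the least points at which $h_n\ge r$ and $h_n\ge r'$
respectively. They lie in $\supp dh_n$ and tend to $y$. If $y_n<y_n'$, then with
$c=h_n(y_n)$,
\[
\beta_n(y_n')-\beta_n(y_n)\ge m(c,r')-m(r,c)\ge(r'-r)\inf m_1 .
\]
The left side tends to zero, so $y_n=y_n'$ for large $n$. Thus $h_n(y_n-)\le r$
and $h_n(y_n)\ge r'$. Also $\liminf h_n(y_n-)\ge h(y-)$ and
$\limsup h_n(y_n)\le h(y)$. Equality in \eqref{eq:path} at $y_n$ yields
\[
m(h(y-),r')\le\beta(y)\le m(r,h(y)).
\]
Letting $r\downarrow h(y-)$ and $r'\uparrow h(y)$ gives equality in
\eqref{eq:path} at $y$.

Step 5 (existence and convergence). For finite $Y$, construct a path by visiting
the messages from the top. If $\beta(y)\ge h(y)$, put $h(y-)=h(y)$. Otherwise
solve $m(h(y-),h(y))=\beta(y)$. Every compact $Y$ is a limit of finite sets, so
Steps 3 and~4 give a path for it. By Step~2 all subsequential limits in Step~3
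coincide, which proves the convergence claim. \qed

\subsection{Proof of Proposition~\ref{prop:calib}}\label{app:calib}

We exhibit a family of cones preserved by the maps $T$. Put $r_0=0.15k$ and
$r_1=r_0+0.69$. For $a<b$ in $I$, write $u_a=1-a$, $u_b=1-b$ and
\[
\ell=b-a,\qquad \nu=\frac{3+2k}4,\qquad \sigma=\frac k{3a+\nu\ell},\qquad
\vartheta=\frac{2(m-a)}\ell .
\]
Since $k\le5/4$,
\begin{equation}\label{eq:sigma}
1/\sigma\ge0.45+2.4(a-r_0)+1.1\ell .
\end{equation}

Step 1 (bounds on a pool). We claim that
\begin{equation}\label{eq:bounds}
1\le\vartheta\le1.3,\qquad 1-2m_1\le\vartheta\ell\sigma,\qquad
0\le2m_2-1\le(2-\vartheta)\ell\sigma .
\end{equation}
With $\epsilon=\ell/(a+b)$,
\[
\vartheta-1=\frac{\int_0^1t\,[(1+\epsilon t)^k-(1-\epsilon t)^k]\,dt}
{\int_{-1}^1(1+\epsilon t)^k\,dt}.
\]
For $1\le k\le2$ the bracket lies in $[0,2k\epsilon t]$ and the denominator is at
least $2$. So $0\le\vartheta-1\le k\epsilon/3$. The first claim follows from
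$k\epsilon\le k(1-0.15k)/(1+0.15k)\le0.9$.

For the second claim take $g(r)=r^k$, fix $a$, and regard
\[
M=\int_a^bg,\qquad S=\int_a^b(r-a)g,\qquad N=\tfrac12M^2-g(a)S
\]
as functions of $\ell$. Since $m-a=S/M$ and $m_1=g(a)S/M^2$, the claim is
$G:=kSM-(3a+\nu\ell)N\ge0$. We have $N'=g(b)N_1$ with $N_1=M-g(a)\ell\ge0$, so
$N\le g(b)\int_0^\ell N_1$. Hence $G'\ge g(b)G_1$, where
\[
G_1=k(\ell M+S)-(3a+\nu\ell)N_1-\nu\int_0^\ell N_1 .
\]
The functions $G$, $G_1$ and $G_1'$ vanish at $\ell=0$. Using $kg(b)=bg'(b)$, we
find $G_1''=3\nu[\ell g'(b)-g(b)+g(a)]$, which is nonnegative because $g$ is
convex. So $G\ge0$.

For the third claim fix $b$ instead, so that $a=b-\ell$. Put $S=\int_a^b(b-r)g$
and $N=g(b)S-\frac12M^2$, and define $G$ by the same formula. The claim is that
$N\ge0$ and $G\ge0$. Now $N'=g(a)N_1$ with $N_1=g(b)\ell-M\ge0$, so
$N\ge g(a)\int_0^\ell N_1\ge0$. Hence $G'\ge g(a)G_1$, where
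\[
G_1=k(\ell M+S)-(3a+\nu\ell)N_1+(3-\nu)\int_0^\ell N_1 .
\]
Again $G$, $G_1$ and $G_1'$ vanish at zero, and convexity gives
\[
G_1''=3(3-\nu)[g(b)-g(a)]-(2k+\nu)\ell g'(a)\ge(6-4k)\ell g'(a)\ge0 .
\]
This proves \eqref{eq:bounds}. Together with \eqref{eq:sum}, which uses only
log-concavity, it shows that $\kappa:=4m_1m_2$ satisfies $2m_1\le\kappa\le1$ and
that
\begin{equation}\label{eq:LRbounds}
\vartheta\ell\Bigl(\frac1{u_a}-\sigma\Bigr)\le R\le\frac{1.3\,\ell}{u_a},\qquad
(2-\vartheta)\ell\Bigl(\frac1{u_b}-\sigma\Bigr)\le L\le\frac\ell{u_b}.
\end{equation}

Step 2 (the cones). On $[r_0,1)$ define
\[
\phi(r)=2(r-r_0)\max\{r_1-r,0\},\qquad
K(r)=\{(P,Q)\in\R_+^2:\ P\ge\phi(r)Q,\ Q\ge\phi(r)P\}.
\]
The function $\phi$ has Lipschitz constant $1.38$ and satisfies $\phi\le0.24$ and
$\phi\le0.61u$. For the last bound, put $t=r-r_0\le0.69$. Then $u\ge0.8125-t$, so
$0.61u-\phi\ge2t^2-1.99t+0.495625$, and this quadratic has negative discriminant.

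Write $\phi_a=\phi(a)$ and $\phi_b=\phi(b)$. Since $\ell\le u_a$, we have
$1-R\phi_a\ge0.688$. Steps 3 and~4 establish
\begin{align}
\phi_b+L&>\frac{\phi_a}{1-R\phi_a},\label{eq:upper}\\
R+\frac{\kappa\phi_b}{1+L\phi_b}&\ge\phi_a.\label{eq:lower}
\end{align}
These imply $T(a,b)K(b)\subseteq K(a)$. Indeed, a nonzero vector of $K(b)$ has
$P/Q\in[\phi_b,1/\phi_b]$, where $1/0=\infty$. By \eqref{eq:upper} its image has
$Q'>0$, and $P'/Q'=R+\kappa/(P/Q+L)$. Then \eqref{eq:upper} and $\kappa\le1$ give
$\phi_aP'\le Q'$, while \eqref{eq:lower} gives $P'\ge\phi_aQ'$.

Step 3 (proof of \eqref{eq:upper}). By \eqref{eq:LRbounds},
\[
\frac{\phi_a}{1-R\phi_a}-\phi_a=\frac{R\phi_a^2}{1-R\phi_a}
\le\frac{1.3\cdot0.61\cdot0.24}{0.688}\,\ell<0.28\,\ell .
\]
It suffices to show that $\Delta:=(L+\phi_b-\phi_a)/\ell\ge0.28$. If $b>r_1$,
then $u_b<0.16$ and $\sigma<2.23$, so $\Delta\ge0.7(6.25-2.23)-1.38>1$.

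If $b\le r_1$, put $\tau=(a+b)/2-r_0\in[0,0.69]$. Then
$(\phi_b-\phi_a)/\ell=1.38-4\tau$, and \eqref{eq:sigma} gives
\[
\frac1{u_b}-\sigma\ge\frac1{0.85-\tau}-\frac1{0.45+2.2\tau}
=\frac{3.2\tau-0.4}{0.3825+1.42\tau-2.2\tau^2}.
\]
For $\tau\le1/8$ the numerator is nonpositive and the denominator is at least
$0.3825$. So $L/\ell\ge8\tau-1.05$ and $\Delta\ge0.33$. For $\tau\ge1/8$ the
denominator is positive and below $0.7\le2-\vartheta$. So
$L/\ell\ge3.2\tau-0.4$ and $\Delta\ge0.98-0.8\tau>0.4$.

Step 4 (proof of \eqref{eq:lower}). By \eqref{eq:upper}, $L>-\phi_b$, so
$1+L\phi_b>0$. Step~1 gives
\[
\frac{\kappa\phi_b}{1+L\phi_b}\ge\frac{2m_1\phi_b}{1+\ell\phi_b/u_b}
\ge2m_1\phi_b-\frac{\ell\phi_b^2}{u_b}
\ge\phi_b-\vartheta\ell\sigma\phi_b-0.61\,\ell\phi_b .
\]
For $b\le r_1$ it therefore suffices that
\[
\Gamma(a,b,\vartheta):=\vartheta\Bigl[\frac1{u_a}-(1+\phi_b)\sigma\Bigr]
-0.61\phi_b+2(r_0+r_1-a-b)\ge0 .
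\]
We prove this for all $r_0\le a\le b\le r_1$, treating $\vartheta\in[1,1.3]$ as a
free parameter. Since $k/(3-\nu)\ge4/7$ and $\nu b/(3-\nu)\le3/4$,
\[
\partial_a\Gamma\ge\frac1{(1-a)^2}+\frac{4/7}{(a+3/4)^2}-2 .
\]
The right side is convex, and its value and slope at $a=0.15$ are both positive.
So we may take $a=r_0$. Put $t=b-r_0$ and $D=1.38-2t\ge0$, so that $\phi_b=tD$.
Then
\[
\Gamma\ge\vartheta\Bigl[1.176-\frac{1+tD}{0.45+1.1t}\Bigr]+D(1-0.61t).
\]
If the bracket is nonnegative, so is $\Gamma$. Otherwise the right side is
smallest at $\vartheta=1.3$, where it equals
\[
\frac{0.00896+0.12687\,t+0.02302\,t^2+1.342\,t^3}{0.45+1.1t}>0 .
\]

For $b>r_1$, inequality \eqref{eq:lower} reads $R\ge\phi_a$. Suppose $a\le r_1$.
Since $\sigma$ decreases in $b$, the inequality $\Gamma(a,r_1,1)\ge0$ gives
$1/u_a-\sigma\ge2(a-r_0)$. Hence $R\ge2\ell(a-r_0)\ge\phi_a$. If $a>r_1$, then
$1/u_a>6>\sigma$, so $R\ge0=\phi_a$.

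Step 5 (conclusion). The inclusion $T(a,b)K(b)\subseteq K(a)$ also holds for
$a=b$, because the cones are symmetric. Since $\phi(\rh)=0$, we have
$(2,0)\in K(\rh)$. Every chain ending at $\rl$ therefore has
$(P_n,Q_n)\in K(\rl)$. By \eqref{eq:norm},
\[
Q_n\ge\phi(\rl)\max\{P_n,Q_n\}\ge2\phi(\rl)\,e^{-C_0(\rh-\rl)}>0 .
\]
This bound does not depend on the chain, so $Q^*>0$ and
Proposition~\ref{prop:index} applies. Finally, $(r_0,r_1)=(0.15,0.84)$ for $k=1$
and $(r_0,r_1)=(0.1833\ldots,0.8733\ldots)$ for $k=11/9$. All four rows of
Table~\ref{tab:occ} thus satisfy the hypotheses. \qed

\end{document}
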